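\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage{indentfirst}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{0}}
\DeclareMathOperator{\rk}{rank}

\title{Random symmetric matrices modulo a prime -- the equidistribution threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $M_n$ be a random symmetric $\pm1$ matrix and let $q$ be an odd prime. We show that for almost all $\ba\in\Z_q^n$ the vector $M_n\ba$ is asymptotically uniform, in total variation, whenever $q^n=o(2^{n(n+1)/2})$. This matches the trivial counting bound. We also show that the kernel of $M_n$ over $\Z_q$ has expected size $2+o(1)$ when $q\leq(4/3)^{(1/2-\varepsilon)n}$, for any fixed $\varepsilon>0$.
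\end{abstract}

\section{Introduction}

Let $M_n$ be an $n\times n$ symmetric matrix whose $N=n(n+1)/2$ entries on and above the diagonal are independent uniform signs, and let $q$ be an odd prime. For a square integer matrix $X$, write $K(X)$ for the size of its kernel over $\Z_q$.

Ferber \cite{Ferber} proved that if $q=O(n^{1/2}/\log^Cn)$ and $\ba\in\Z_q^n$ is not nearly constant, then
\begin{equation}\label{eq:uniform}
\Pr[M_n\ba=\bv]=\frac{1+o(1)}{q^n}
\end{equation}
for all $\bv\in\Z_q^n$. He deduced that $\Ex[K(M_n)]\leq2+o(1)$, which gives a short proof of the theorem of Costello, Tao, and Vu \cite{CTV} that $M_n$ is nonsingular with high probability.

Here we ask how large $q$ can be in \eqref{eq:uniform} if $\ba$ and $\bv$ are only required to be \emph{typical}. There are just $2^N$ matrices, so one cannot go beyond $q^n\approx2^N$.

For matrices with independent entries, the analogous question can be handled row by row with the leftover hash lemma \cite{ILL}. In a symmetric matrix, the last $\log_2q$ rows have too few fresh entries for this. Symmetry also creates real obstructions. Over $\mathbb F_9$, if $\ba\neq\bz$ has components $\ba',\ba''$ over $\mathbb F_3$, then the identity $\ba'\cdot M_n\ba''=\ba''\cdot M_n\ba'$ confines $M_n\ba$ to a proper subgroup. A proof must therefore use that $q$ is prime.

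The singularity problem itself has advanced a long way since \cite{Ferber}. Campos, Jenssen, Michelen, and Sahasrabudhe \cite{CJMS} obtained an exponential bound, and a recent preprint of OpenAI \cite{OpenAI} gives the sharp rate $(1/2+o(1))^n$. Less is known modulo $q$. Fixed moduli were treated by Wood \cite{Wood}, and with exponentially small errors by Shen \cite{Shen}. Ferber, Jain, Sah, and Sawhney \cite{FJSS} found the distribution of the rank for $q\leq\exp(cn^{1/4})$ by exposing rows, and they remarked that the kernel estimates of \cite{Ferber} appear to be limited to polynomially large $q$. We know of no earlier proof of \eqref{eq:uniform} for exponentially large $q$.

Our main theorem says that the counting bound is the threshold.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that for every sequence of odd primes $q=q(n)$, all but $o(q^n)$ vectors $\ba\in\Z_q^n$ satisfy
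\begin{equation}\label{eq:main}
\sum_{\bv\in\Z_q^n}\Pr[M_n\ba=\bv]^2\leq\frac{1+o(1)}{q^n}+\frac{C}{2^N}.
\end{equation}
In particular, if $q^n=o(2^N)$, then \eqref{eq:uniform} holds for all but $o(q^{2n})$ pairs $(\ba,\bv)$.
\end{theorem}

If instead $2^N=o(q^n)$, then for every $\ba$ almost all $\bv$ have probability zero. Thus the transition takes place at $q=(1+O(1/n))2^{(n+1)/2}$. For all odd primes $q$, \eqref{eq:main} also shows that the entropy of $M_n\ba$ is $\min\{n\log_2q,N\}-O(1)$ bits for almost all $\ba$.

In a smaller exponential range we can take the worst $\bv$ and sum the errors over all $\ba\neq\bz$. Call a random variable \emph{$\mu$-lazy} if it equals $0$ with probability $1-\mu$ and each of $\pm1$ with probability $\mu/2$. Let $D_{n,\mu}$ be the symmetric matrix with independent $\mu$-lazy entries on and above the diagonal.

\begin{theorem}\label{kernel}
Fix $\varepsilon>0$ and $0<\mu\leq1/2$, and let $q$ be an odd prime. Suppose that
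\begin{enumerate}[(i)]
\item $X=M_n$ and $q\leq(4/3)^{(1/2-\varepsilon)n}$, or
\item $X=D_{n,\mu}$ and $q\leq(1-\mu)^{-(1/2-\varepsilon)n}$.
\end{enumerate}
Then, for some $c=c(\varepsilon,\mu)>0$,
$$\sum_{\ba\neq\bz}\max_{\bv}\left|\Pr[X\ba=\bv]-q^{-n}\right|=O(e^{-cn})\quad\text{and}\quad\Ex[K(X)]=2+O(e^{-cn}).$$
\end{theorem}

The exponent $1/2$ in (ii) is sharp, since the zero matrix alone contributes $q^n(1-\mu)^N$ to the expectation. We do not determine the threshold for $\Ex[K(M_n)]$: in exponential rate it lies between $(4/3)^{n/2}$ and $2^{n/2}$. By Markov's inequality, (i) gives $\Pr[q\mid\det M_n]\leq(1+o(1))/(q-1)$ in its range. So the first moment method of \cite{Ferber} does yield an exponential singularity bound, namely $(\sqrt3/2+o(1))^n$, although this is weaker than the bound in \cite{OpenAI}.

We start from the Fourier expansion in \cite{Ferber}. The main new step, Proposition \ref{prop:flat}, counts the pairs $(\ba,\bl)$ for which the numbers $(\ell_ia_j+\ell_ja_i)/q$ are mostly close to integers. It uses lattice duality to turn a description of such a pair into one of half the complexity. The external inputs are the work of Regev and Stephens-Davidowitz \cite{RSD} and the slicing theorem of Klartag and Lehec \cite{KL}.

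Several ideas come from earlier work. Comparison with a lazier variable goes back to \cite{KKS}. Our greedy procedure resembles those of \cite{TV} and \cite{CMMM}. Chains of determinant-minimizing sublattices and the reverse Minkowski theorem were applied to symmetric matrices in \cite{OpenAI}. The last step of the proof is an analogue of differentiating the MacWilliams identity of coding theory.

\section{Auxiliary lemmas}

Throughout, $n$ is large, $q$ is an odd prime, and estimates are uniform in $q$ within the stated ranges. We write $\|y\|$ for the distance from $y$ to $\Z$. For a symmetric matrix $D$, let $|D|$ be the number of nonzero entries on and above the diagonal, let $D_I$ be the principal submatrix indexed by $I$, and let $\rk D$ be the rank over $\R$.

On $V=\Z_q^2$ consider the nondegenerate symmetric pairing
$$B\big((a,\ell),(a',\ell')\big)=(\ell a'+\ell'a)/q\in\R/\Z.$$
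We identify a pair of vectors $(\ba,\bl)$ with the sequence $\bu$ of elements $u_i=(a_i,\ell_i)\in V$. Put $y_{ij}=B(u_i,u_j)$ for $i<j$, put $y_{ii}=\ell_ia_i/q$, and define
$$f_\mu(y)=1-2\mu\sin^2(\pi y),\qquad w_\mu(\ba,\bl)=\prod_{i\leq j}f_\mu(y_{ij}),\qquad E(\ba,\bl)=\sum_{i<j}\|y_{ij}\|^2.$$
Fourier inversion gives
\begin{equation}\label{eq:fourier}
\Pr[D_{n,\mu}\ba=\bv]=q^{-n}\sum_{\bl\in\Z_q^n}e^{-2\pi i\,\bl\cdot\bv/q}\,w_\mu(\ba,\bl).
\end{equation}
Since $\sin^2(\pi y)\geq4\|y\|^2$, for $0<\nu<\mu\leq1/2$ we have
\begin{equation}\label{eq:lazy}
0\leq f_\mu(y)\leq e^{-8(\mu-\nu)\|y\|^2}f_\nu(y).
\end{equation}

We begin with three standard facts, the first of which is Odlyzko's bound \cite{Odlyzko}.

\begin{observation}\label{obs:linear}
Let $\mu\leq1/2$, and let $D$ be an $n\times n$ symmetric $\{0,\pm1\}$ matrix of rank $m$.
\begin{enumerate}[(a)]
\item A vector of $j$ independent $\mu$-lazy entries lies in a given affine subspace of dimension $k$, over $\R$ or $\Z_q$, with probability at most $(1-\mu)^{j-k}$.
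\item $K(D)\leq n^{n/2}q^{n-m}$.
\item If $I$ indexes a basis of the rows of $D$, then $D_I$ is nonsingular.
\end{enumerate}
\end{observation}

\begin{proof}
For (a), some $k$ coordinates determine the others. For (b), if $D$ has rank $m'$ over $\Z_q$, then a nonzero $m\times m$ minor is divisible by $q^{m-m'}$, and Hadamard's inequality bounds this minor by $n^{n/2}$. For (c), the columns indexed by $I$ form a matrix of rank $m$ whose rows are combinations of the rows of $D_I$.
\end{proof}

Next we need some notation for lattices. A \emph{lattice} $\Gamma$ is a discrete subgroup of a Euclidean space. Its determinant and its dual $\Gamma^*$ are taken in its span, sublattices may have any rank, and $\det\{0\}=1$. A sublattice $\Gamma'$ is \emph{primitive} if it is the intersection of $\Gamma$ with a subspace. In that case $\Gamma/\Gamma'$ denotes the projection of $\Gamma$ orthogonally to $\Gamma'$. It has determinant $\det\Gamma/\det\Gamma'$, and its dual is the annihilator of $\Gamma'$ in $\Gamma^*$. Let
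$$\rho(\Gamma)=\sum_{x\in\Gamma}e^{-\pi|x|^2}\qquad\text{and}\qquad\Delta(\Gamma)=\max_{\Gamma'\subseteq\Gamma}\frac1{\det\Gamma'}.$$
The \emph{core} $\Gamma^\circ$ is a sublattice of smallest rank attaining this maximum. It is primitive, and it is unique by (b) below.

\begin{observation}\label{obs:core}
\begin{enumerate}[(a)]
\item $\Delta(\Gamma/\Gamma^\circ)=\Delta((\Gamma^\circ)^*)=1$. Moreover, $\Delta(\Gamma/\Gamma')=1/\det(\Gamma^\circ/\Gamma')$ for every primitive $\Gamma'\subseteq\Gamma^\circ$.
\item A homomorphism $\Gamma_1\to\Gamma_2$ which does not increase lengths maps $\Gamma_1^\circ$ into $\Gamma_2^\circ$.
\end{enumerate}
\end{observation}

\begin{proof}
Part (a) follows from the formulas above for quotients and annihilators. For (b), let $\Gamma'$ be the kernel of $\Gamma_1^\circ\to\Gamma_2/\Gamma_2^\circ$. If $\Gamma'\neq\Gamma_1^\circ$, then $\det(\Gamma_1^\circ/\Gamma')<1$ by the choice of the core. The image then has determinant less than $1$, contrary to (a).
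\end{proof}

A lattice is \emph{stable} if $\det\Gamma=\Delta(\Gamma)=1$. We use the following two results without proof.

\begin{theorem}\label{thm:RSD}
\begin{enumerate}[(a)]
\item If $\Gamma$ has rank $r\geq1$ and $\Delta(\Gamma)=1$, then $\rho(10(\log r+2)\Gamma)\leq3/2$.
\item A stable lattice of rank $r$ has covering radius at most $C_1\sqrt r$, for an absolute constant $C_1$.
\end{enumerate}
\end{theorem}

Part (a) is the reverse Minkowski theorem \cite[Theorem 1.2]{RSD}. Part (b) is deduced from the slicing conjecture in \cite[Section 6]{RSD}, and that conjecture is proved in \cite{KL}.

\begin{observation}\label{obs:count}
\begin{enumerate}[(a)]
\item If $\rk\Gamma\leq n$ and $\Delta(\Gamma)=1$, then $\Gamma$ has at most $\exp(O(1+R^2\log^2n))$ points of length at most $R$.
\item There is an absolute constant $C_0\geq1$ such that $\rho(\Gamma)\leq C_0^{\rk\Gamma}\Delta(\Gamma)$ for every lattice $\Gamma$.
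\end{enumerate}
\end{observation}

\begin{proof}
Part (a) is immediate from Theorem \ref{thm:RSD}(a). For (b), let $\Lambda$ be stable of rank $r$ and let $0<\sigma\leq1$. The Voronoi cell $P$ of $\sigma\Lambda$ is symmetric, has volume $\sigma^r$, and lies in the ball of radius $C_1\sqrt r$. By Jensen's inequality,
$$\int_{x+P}e^{-\pi|z|^2}dz\geq\sigma^re^{-\pi|x|^2-\pi C_1^2r}.$$
Summing over $x\in\sigma\Lambda$ gives $\rho(\sigma\Lambda)\leq C_0^r\sigma^{-r}$, where $C_0=e^{\pi C_1^2}$. For $\sigma>1$ we have $\rho(\sigma\Lambda)\leq\rho(\Lambda)\leq C_0^r$.

A general $\Gamma$ has a canonical filtration, whose successive quotients are $\sigma_i\Lambda_i$ with $\Lambda_i$ stable and $\sigma_i$ increasing, and $\rho(\Gamma)\leq\prod_i\rho(\sigma_i\Lambda_i)$ (see \cite[Section 2]{RSD}). The product of $\sigma_i^{\rk\Lambda_i}$ over $\sigma_i<1$ is the determinant of a member of the filtration, so it is at least $1/\Delta(\Gamma)$.
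\end{proof}

The proofs of the theorems rest on two lemmas. The first says that the terms of \eqref{eq:fourier} with small $E$ are negligible, even after summing over $\ba$.

\begin{lemma}\label{lemma:low}
For every $0<\mu\leq1/2$ there are $\beta,c>0$ such that for $q\leq(1-\mu)^{-2n/3}$,
$$\sum_{\substack{\ba\neq\bz,\ \bl\neq\bz\\ E(\ba,\bl)\leq\beta n^2}}w_\mu(\ba,\bl)\leq e^{-cn}q^n.$$
\end{lemma}

We will derive it from a counting statement. Call $\bu\in V^m$ \emph{$\delta$-flat} if
$$\sum_{j=1}^m\|B(u_i,u_j)\|^2\leq\delta^2m\qquad\text{for every }i\in[m].$$

\begin{proposition}\label{prop:flat}
There is an absolute constant $0<\delta<1/10$ such that for large $m$ and $q\leq4^m$, at most $(q/2)^m$ sequences $\bu=(\ba,\bl)\in V^m$ with $\ba\neq\bz$ and $\bl\neq\bz$ are $\delta$-flat. Hence there are at most $3q^m$ $\delta$-flat sequences in all.
\end{proposition}

\begin{proof}
Set
$$A=50+5\log C_0,\qquad L=12A,\qquad s=e^{45A},\qquad q_0=e^{28A},$$
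and let $\delta\leq e^{-L}/s$ be sufficiently small. We distinguish three cases. In the second and third we obtain the bound $(q/3)^m$, which suffices.

{\bf Case 1.} $q\leq q_0$. The span of the $u_i$ is not contained in a coordinate axis, so $B$ is nondegenerate on it. Choose a basis of this span among the $u_i$. Every nonzero $u_j$ has $\|B(u_i,u_j)\|\geq1/q$ for some basis element $u_i$. Hence at most $2\delta^2q_0^2m$ entries of $\bu$ are nonzero, and for small $\delta$ there are at most $(3/2)^m\leq(q/2)^m$ such sequences.

{\bf Case 2.} $q>q_0$ and $\bl=\lambda\ba$ with $\lambda\neq0$. Pick $i$ with $a_i\neq0$. Then $\xi=2\lambda a_i$ is nonzero and $\sum_j\|\xi a_j/q\|^2\leq\delta^2m$. Summing over $\lambda$ and $\xi$, the number of sequences is at most
$$q^2e^{\pi m}\Big(\sum_{x\in\Z}e^{-\pi x^2/(\delta q)^2}\Big)^m\leq\big(16e^\pi(1+\delta q)\big)^m\leq(q/3)^m.$$

{\bf Case 3.} $q>q_0$ and the $u_i$ span $V$. We define a set of at most $(q/3)^m$ \emph{compressible} sequences, and then show that it contains $\bu$.

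\emph{Step 1: compressible sequences.} A \emph{box} of rank $r$ and index $Q$ is a pair $(\Gamma,\phi)$, where $\Gamma\subseteq\R^r$ is a lattice containing $\Z^r$ with index $Q$ and $\phi:\Gamma\to V$ is a homomorphism. Sublattices of $\Z^r$ have determinant at least $1$, so $\Delta(\Gamma)=Q$. The box \emph{holds} $\bu$ if there are $x_j\in\Gamma\cap[-1,1]^r$ and integers $k_j$ with
\begin{equation}\label{eq:lift}
1\leq k_j\leq e^L\quad\text{and}\quad\phi(x_j)=k_ju_j\qquad\text{for all }j\in[m].
\end{equation}
Note that the $k_j$ are invertible modulo $q$. For any lattice $\Gamma$ with a homomorphism $\phi:\Gamma\to V$, its \emph{extension by} $g\in V$ is the lattice
$$\Gamma[g]=\{(x,sy):x\in\Gamma,\ y\in\R,\ y\equiv B(\phi(x),g)\bmod1\},$$
with the homomorphism $(x,sy)\mapsto\phi(x)$. An extension raises the rank by one.

For an integer $d\geq1$, let $\mathcal F_d$ consist of the pairs $(\Gamma,\phi)$ obtained from a box of rank at most $d$ and index at most $q^3$ by at most $4d$ successive extensions. At most $Q^r$ lattices contain $\Z^r$ with index $Q$. Choosing the rank, the lattice, the homomorphism and the extensions, we get
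$$|\mathcal F_d|\leq(d+1)\,q^{3d+3}\,q^{2d}\,q^{8d+1}\leq q^{20d}\leq4^{20dm}.$$
Put
$$\omega(\Gamma,\phi)=\sum_{g\in\phi(\Gamma)}\ \max_{x\in\phi^{-1}(g)}e^{-\pi|x|^2}.$$
Call $\bu$ compressible if for some $d\geq1$ there is $(\Gamma,\phi)\in\mathcal F_d$ with $\omega(\Gamma,\phi)\leq qe^{-L-50d}$ for which \eqref{eq:lift} has a solution with $x_j\in\Gamma$ and $\sum_j|x_j|^2\leq5dm$. Given $(\Gamma,\phi)$ and the $k_j$, there are at most $e^{5\pi dm}\omega(\Gamma,\phi)^m$ such sequences. So the number of compressible sequences is at most
$$\sum_{d\geq1}4^{20dm}e^{Lm}e^{5\pi dm}\big(qe^{-L-50d}\big)^m\leq q^m\sum_{d\geq1}e^{-6dm}\leq(q/3)^m.$$

Suppose for contradiction that $\bu$ is $\delta$-flat, spans $V$, and is not compressible. When we extend by an entry $u_i$, we can lift $x_j$ to $(x_j,sy_j)$ with $|y_j|=\|B(k_ju_j,u_i)\|$. By flatness, this increases $\sum_j|x_j|^2$ by at most $s^2e^{2L}\delta^2m\leq m$. Also, $\omega(\Gamma,\phi)\leq\rho(\Gamma/\Gamma')$ whenever $\Gamma'\subseteq\ker\phi$ is primitive in $\Gamma$. Observation \ref{obs:count}(b) therefore gives the following, for every $d\geq1$:
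\begin{quote}
$(*)$ Take a box of rank at most $d$ and index at most $q^3$ which holds $\bu$, and extend it at most $4d$ times by entries of $\bu$ to get $(\Gamma,\phi)$. If $\Gamma'\subseteq\ker\phi$ is primitive in $\Gamma$, then $\Delta(\Gamma/\Gamma')\geq qe^{-L-Ad}$.
\end{quote}

From now on, let $d$ be the least positive integer such that some box of rank at most $d$ and index at most $qe^{2Ad}$ holds $\bu$. The box $q^{-1}\Z^2$, with $\phi(x)=qx\bmod q$, holds every sequence. Hence $e^{Ad}\leq e^{2A}\sqrt q$, and in particular $qe^{2Ad}\leq q^3$. We will contradict the minimality of $d$.

\emph{Step 2: greedy extension.} Start with a box witnessing $d$. Let $\Gamma$ be the current lattice and let $\Sigma_i$ be the core of $\Gamma[u_i]$. By Observation \ref{obs:core}(b), forgetting the last coordinate maps $\Sigma_i$ into $\Gamma^\circ$. If this map is injective, then $\det\Sigma_i\geq\det\Gamma^\circ$ and $\rk\Sigma_i\leq\rk\Gamma^\circ$. Otherwise its kernel is generated by a vector of length at least $s$, so $\det\Sigma_i\geq s\det\Gamma^\circ$ and $\rk\Sigma_i\leq\rk\Gamma^\circ+1$.

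Replace $\Gamma$ by $\Gamma[u_i]$ as long as there is an $i$ with
$$\det\Sigma_i\geq e^L\det\Gamma^\circ\qquad\text{or}\qquad\rk\Sigma_i<\rk\Gamma^\circ.$$
Suppose we have made $t\leq4d$ moves, of which $t_1$ satisfied the first condition. Tracking the rank of the core gives $t\leq d+2t_1$. By $(*)$ with $\Gamma'=\{0\}$,
$$qe^{-L-Ad}\leq\Delta(\Gamma)\leq qe^{2Ad-Lt_1}.$$
So $t_1\leq1+d/4$ and $t\leq2+3d/2<4d$. The process therefore stops after fewer than $4d$ moves.

Let $(\Gamma,\phi)$ be the final pair. For each $i$, the lattice $\Sigma_i$ is the graph of a linear map $x\mapsto s\langle\lambda_i,x\rangle$ over a subgroup of $\Gamma^\circ$ of some finite index $k_i$, with $\lambda_i$ in the span of $\Gamma^\circ$. Moreover,
$$k_i\sqrt{1+s^2|\lambda_i|^2}=\det\Sigma_i/\det\Gamma^\circ<e^L.$$
Thus $k_i\leq e^L$, and $z_i=k_i\lambda_i$ satisfies
\begin{equation}\label{eq:short}
|z_i|\leq e^{-33A}\qquad\text{and}\qquad\langle z_i,x\rangle\equiv B(\phi(x),k_iu_i)\bmod1\quad\text{for all }x\in\Gamma^\circ.
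\end{equation}

\emph{Step 3: the dual box.} Let $F$ be the span of the $z_i$, let $h=\dim F$, and let $\Gamma'=\Gamma^\circ\cap F^\perp$. Since $qz_i\in(\Gamma^\circ)^*$, the lattice $\Lambda=\Gamma^\circ/\Gamma'$ spans $F$. Since the $k_iu_i$ span $V$, \eqref{eq:short} shows that $\Gamma'\subseteq\ker\phi$, so $\phi$ is defined on $\Lambda$. By $(*)$ and Observation \ref{obs:core}(a),
$$\det\Lambda\leq e^{L+Ad}/q\leq e^{14A}/\sqrt q<1.$$
In particular $h\geq1$. Now consider
$$G=\{(z,g)\in F\times\Z^2:\langle z,x\rangle\equiv B(\phi(x),g\bmod q)\bmod1\ \text{ for all }x\in\Lambda\}.$$
This lattice projects onto $\Z^2$ with kernel $\Lambda^*$, so $\det G=1/\det\Lambda$. It contains $(0,qe_1)$ and $(0,qe_2)$, as well as $(z_j,g_j)$ for any integer representative $g_j$ of $k_ju_j$.

Choose $h$ of the $z_j$ spanning a parallelepiped of largest volume. Take the corresponding vectors $(z_j,g_j)$, together with $(0,qe_1)$ and $(0,qe_2)$, as a basis of $F\times\R^2$. By Cramer's rule, the first $h$ coordinates of every $(z_j,g_j)$ in this basis lie in $[-1,1]$. The last two can be brought into $[-1,1]$ by changing the representative $g_j$. So in these coordinates $G$, with the map $(z,g)\mapsto g\bmod q$, is a box of rank $h+2$ holding $\bu$. By Hadamard's inequality and \eqref{eq:short}, its index $Q$ satisfies
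$$Q\leq e^{-33Ah}q^2\det\Lambda\leq\min\{q^2,\ qe^{L+Ad-33Ah}\}.$$

On the other hand, $(*)$ with $h+2$ in place of $d$ gives $Q\geq qe^{-L-A(h+2)}$. Comparing the two bounds, we get $d\geq32h-26\geq6h$. The new box thus has rank $h+2\leq3h\leq d/2$ and index at most $qe^{Ad}$. As $\lceil d/2\rceil<d$, this contradicts the choice of $d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:low}]
Choose $\nu<\mu$, depending only on $\mu$, such that $q\leq(1-\nu)^{-3n/4}$. Let $\delta$ be as in Proposition \ref{prop:flat}, let $\kappa=(\mu-\nu)\delta^2$, and let $\beta$ be small in terms of $\delta$ and $\kappa$. For $\bu=(\ba,\bl)$ in the sum, put
$$J=\Big\{i:\sum_{j=1}^n\|B(u_i,u_j)\|^2\leq\delta^2n/2\Big\}\qquad\text{and}\qquad b=n-|J|.$$
Then $b\leq5\beta n/\delta^2\leq\delta^2n/4$. The restriction of $\bu$ to any $n/2$ or more indices of $J$ is $\delta$-flat, and Proposition \ref{prop:flat} applies to it because $q\leq2^n$.

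Fix $J$, and let $P(\bu_J)=\Pr[\sum_{j\in J}X_ju_j=0]$, where the $X_j$ are independent and $\nu$-lazy. We split according to the size of $P(\bu_J)$.

{\bf Case 1.} $P(\bu_J)\leq e^{\kappa n}/q$. Each $i\notin J$ satisfies $\sum_{j\in J}\|B(u_i,u_j)\|^2\geq\delta^2n/4$. By \eqref{eq:lazy}, the sum of $\prod_{j\in J}f_\mu(B(u_i,u_j))$ over all $u_i$ with this property is at most
$$e^{-2\kappa n}\sum_{g\in V}\prod_{j\in J}f_\nu(B(g,u_j))=e^{-2\kappa n}q^2P(\bu_J)\leq qe^{-\kappa n}.$$
Bound the remaining factors of $w_\mu$ by $1$. Summing over $J$, and treating $b=0$ separately, this case contributes at most
$$(q/2)^n+\sum_{b\geq1}\binom nb\,3q^{n-b}(qe^{-\kappa n})^b=e^{-\Omega(n)}q^n.$$

{\bf Case 2.} $P(\bu_J)>e^{\kappa n}/q$. Let $t=\lfloor n/10\rfloor$ and sample $t$ independent copies of $(X_j)_{j\in J}$. By Observation \ref{obs:linear}(a), each lies in the $\Z_q$-span of the earlier ones with probability at most $(1-\nu)^{|J|-t}\leq1/q\leq P(\bu_J)/2$. So with probability at least $(e^{\kappa n}/2q)^t$, they are $t$ linearly independent relations satisfied by $\bu_J$.

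For any $t$ fixed independent relations, a solution $\bu_J$ is determined by its restriction to a fixed set of $|J|-t\geq n/2$ indices. This restriction is $\delta$-flat, so there are at most $3q^{|J|-t}$ solutions to consider. By double counting, at most $3q^{|J|}(2e^{-\kappa n})^t$ sequences $\bu_J$ fall under this case. There are at most $2^n$ choices of $J$ and $q^{2b}$ choices of the other entries. The contribution is therefore at most
$$3\cdot2^n\,q^{\,n+5\beta n/\delta^2}(2e^{-\kappa n})^t=e^{-\Omega(n^2)}q^n,$$
provided that $\beta$ is small enough.
\end{proof}

The second lemma concerns $D=D_{n,1/2}$, which is distributed as half the difference of two independent copies of $M_n$. It says that for typical $\ba$, two distinct matrices which agree at $\ba$ are unlikely to agree in noticeably more than half of their entries. For $\tau>0$ define the event
$$\mathcal B_\tau=\begin{cases}\{0<|D|\leq(1-\tau)N/2\}&\text{if }q\leq2^{2n/3},\\ \{D\neq0\}&\text{if }q>2^{2n/3}.\end{cases}$$

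\begin{lemma}\label{lemma:collisions}
There is a set $\mathcal G\subseteq\Z_q^n$ of size $(1-o(1))q^n$ such that for every fixed $\tau>0$ and some $c=c(\tau)>0$,
$$q^{-n}\sum_{\ba\in\mathcal G}\Pr[D\ba=\bz\text{ and }\mathcal B_\tau]\leq e^{-cn^2}(q^{-n}+2^{-N}).$$
\end{lemma}

Its proof needs a large deviation bound for the rank. For earlier bounds on the corank see \cite{Han,LYY}. What matters here is the constant $1/2$ in the exponent.

\begin{proposition}\label{prop:rank}
\begin{enumerate}[(a)]
\item For fixed $0<\mu\leq1/2$, and uniformly in $0\leq m\leq n$,
$$\Pr[\rk D_{n,\mu}=m]\leq(1-\mu)^{n(n-m)/2}e^{o(n^2)}.$$
\item For every $\eta>0$ there is $c>0$ such that for $\eta n\leq m\leq(1-\eta)n$,
$$\Pr[\rk D_{n,1/2}=m]\leq2^{-n(n-m)/2}e^{-cn^2}.$$
\end{enumerate}
\end{proposition}

\begin{proof}
Write $D=D_{n,\mu}$. Let $I\subseteq[n]$ have size $m$, let $J=[n]\setminus I$, and let $H$ be a nonsingular value of $D_I$. We show that, uniformly in these choices,
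\begin{equation}\label{eq:tilt}
\Ex\left[2^{|D_J|}\,\mathbf 1_{\rk D=m}\mid D_I=H\right]\leq(1-\mu)^{n(n-m)/2}e^{o(n^2)}.
\end{equation}
Part (a) then follows from Observation \ref{obs:linear}(c) and a union bound over $I$.

We may assume that $I=[m]$. Expose $D_{[m+1]},\dots,D_{[n]}$ in turn, and suppose that they all have rank $m$. The column space $U_j\subseteq\R^j$ of $D_{[j]}$ then projects isomorphically onto $\R^I$. The new column $y=(D_{i,j+1})_{i\leq j}$ lies in $U_j$, and
\begin{equation}\label{eq:graph}
U_{j+1}=\{(x,\ x_I^TH^{-1}y_I):x\in U_j\}.
\end{equation}
Put $T=\log^2n$, $h=\lceil\log\log n\rceil$, $\Gamma_j=U_j\cap T^{-1}\Z^j$, and $r_j=\rk\Gamma_j^\circ$. Forgetting the last coordinate maps $\Gamma_{j+1}$ injectively into $\Gamma_j$ without increasing lengths. Hence both $r_j\in[0,n]$ and $\Delta(\Gamma_j)\in[1,T^n]$ are nonincreasing in $j$. Call the step from $j$ to $j+1$ \emph{good} if
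$$r_j-r_{j+1}\leq h\qquad\text{and}\qquad\Delta(\Gamma_j)\leq T^h\Delta(\Gamma_{j+1}).$$
At most $2n/h$ steps are not good. We claim that, given $D_{[j]}$, the columns $y$ which make the step good lie in $e^{o(n)}$ affine subspaces of $U_j$, each of dimension at most $m/2+h$.

{\bf Case 1.} $r_j\leq m/2$. The image of $y/T$ in $\Gamma_j/\Gamma_j^\circ$ has length at most $\sqrt n/T$. By Observations \ref{obs:core}(a) and \ref{obs:count}(a), it takes $e^{o(n)}$ values. Each value confines $y$ to an affine subspace of dimension $r_j$.

{\bf Case 2.} $r_j>m/2$. Let $\Lambda=\Gamma_j^\circ\oplus T^{-1}\Z$. By Observation \ref{obs:core}(b), $\Lambda$ is its own core, as both summands are, and it contains $\Gamma_{j+1}^\circ$ as a primitive sublattice. The annihilator of $\Gamma_{j+1}^\circ$ in $\Lambda^*$ has rank at most $h+1$ and determinant $\det\Gamma_{j+1}^\circ/\det\Lambda\leq T^{h+1}$. Since $\Delta(\Lambda^*)=1$, its nonzero vectors have length at least $1$. By Minkowski's second theorem, its span has a basis of vectors of $\Lambda^*$ of length at most $((h+1)T)^{h+1}=n^{o(1)}$. Observation \ref{obs:count}(a) now leaves $e^{o(n)}$ possibilities for $\Gamma_{j+1}^\circ$. By \eqref{eq:graph}, each imposes $r_{j+1}>m/2-h$ independent affine equations on $y_I$. This proves the claim.

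An affine subspace of $U_j$ of dimension $k$ is parametrized by $k$ coordinates in $I$. Once these are exposed, the other $j-k$ coordinates of $y$ are forced. A forced zero has probability $1-\mu$. A forced nonzero value has probability $\mu/2$, which is at most $1-\mu$ even after multiplication by its weight $2$ in \eqref{eq:tilt}. The new diagonal entry has weight at most $2$. So a good step contributes a factor of at most $e^{o(n)}(1-\mu)^{j-m/2}$ to the expectation, and any other step contributes at most $2^n$. There are at most $2^n$ choices for the set of good steps, and
$$\sum_{j=m}^{n-1}(j-m/2)=(n-1)(n-m)/2.$$
As only $o(n)$ steps are not good, \eqref{eq:tilt} follows.

For (b), let $\mu=1/2$ and $r=\lfloor\eta^2n/10\rfloor$. Suppose that $\rk D=m$, let $I$ index a basis of the rows, and let $J=[n]\setminus I$. We bound the probabilities of three cases, noting that union bounds over index sets cost only $2^{O(n)}$.

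First, if $|D_J|\geq r^2/8$, then \eqref{eq:tilt} gains a factor of $2^{-r^2/8}$.

Second, suppose that the rows indexed by $J$ have rank less than $r$. The $J\times I$ block is determined by fewer than $r$ of its rows and fewer than $r$ of its columns, so it takes at most $2^n3^{rn}$ values. Together with $D_I$ it determines $D$. Given $D_I$, the probability is thus at most
$$2^n3^{rn}2^{-(n^2-m^2)/2}\leq2^{-n(n-m)/2}\cdot2^n3^{rn}2^{-\eta^2n^2/2},$$
which is small enough.

Finally, suppose that neither case holds. Extend $r$ independent rows indexed by $J$ to a basis, indexed by $I'$. Then $D_{I'}$ has an $r\times r$ principal submatrix $S$ with $|S|<r^2/8$. By Chernoff's bound this has probability $e^{-\Omega(r^2)}$, and we conclude by applying \eqref{eq:tilt} with $I'$ in place of $I$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:collisions}]
If $q\leq2^{n/4}$, take $\mathcal G=\Z_q^n$. Otherwise, let $\mathcal G$ consist of the vectors which are not orthogonal to any nonzero $x\in\{0,\pm1\}^n$ with support of size at most $n/50$. There are at most $2^{n/5}$ such $x$, so $|\mathcal G|=(1-o(1))q^n$.

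Let $\eta=\min\{\tau^2/10,10^{-5}\}$, and split according to $m=\rk D$. By Observation \ref{obs:linear}(b), a given matrix of rank $m$ annihilates at most an $n^{n/2}q^{-m}$ fraction of $\Z_q^n$.

{\bf Case 1.} $m>(1-\eta)n$. If $q\leq2^{2n/3}$, then $q^{-m}\leq2^{\eta n^2}q^{-n}$, while $\Pr[\mathcal B_\tau]\leq e^{-\tau^2N/2}$ by Chernoff's bound. If $q>2^{2n/3}$, then $q^{-m}\leq2^{-0.6n^2}$.

{\bf Case 2.} $\eta n\leq m\leq(1-\eta)n$. Apply Proposition \ref{prop:rank}(b) and the inequality
$$q^{-m}2^{-n(n-m)/2}\leq\max\{q^{-n},2^{-n^2/2}\}.$$

{\bf Case 3.} $m<\eta n$. A symmetric matrix is determined by the positions and values of a basis of its rows, so there are at most $2^n3^{\eta n^2}$ such matrices. Each has probability $2^{-N-|D|}$. If $q\leq2^{n/4}$, this is at most $2^{-n^2/4}q^{-n}$. Otherwise, suppose that $D\neq0$ annihilates some $\ba\in\mathcal G$. Then every nonzero row has more than $n/50$ nonzero entries, and by symmetry there are more than $n/50$ nonzero rows. Hence $|D|\geq n^2/5000$.

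In each case the contribution is at most $e^{-\Omega(n^2)}(q^{-n}+2^{-N})$.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{kernel}}

\begin{proof}[Proof of Theorem \ref{main}]
Let $D=D_{n,1/2}$. The left side of \eqref{eq:main} equals $\Pr[D\ba=\bz]$. Setting
$$Z=q^n\Pr[D\ba=\bz]\qquad\text{and}\qquad\lambda=q^n2^{-N},$$
we must show that $Z\leq1+o(1)+C\lambda$ for almost all $\ba$.

Let $\tau$ tend to zero sufficiently slowly. By Lemma \ref{lemma:collisions} and Markov's inequality, almost all $\ba$ satisfy
\begin{equation}\label{eq:typical}
q^n\Pr[D\ba=\bz\text{ and }\mathcal B_\tau]=o(1+\lambda).
\end{equation}
If $q>2^{2n/3}$, this already gives $Z=\lambda+o(1+\lambda)$. So assume that $q\leq2^{2n/3}$, and let $\beta$ be given by Lemma \ref{lemma:low} for $\mu=1/2$. By that lemma, \eqref{eq:fourier} and Markov's inequality, almost all $\ba$ also satisfy
\begin{equation}\label{eq:split}
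Z=1+o(1)+W,\qquad\text{where}\quad W=\sum_{\bl:\ E(\ba,\bl)>\beta n^2}w_{1/2}(\ba,\bl).
\end{equation}

Fix an $\ba$ satisfying both estimates. For each of the $N$ positions $e$ on or above the diagonal, let $\sigma_e=1$ if the entry $D_e$ is zero, and $\sigma_e=-1$ otherwise. Put $\sigma=N^{-1}\sum_e\sigma_e=1-2|D|/N$. We estimate $q^n\Ex[\sigma\mathbf 1_{D\ba=\bz}]$ in two ways. Since
$$\Ex[e^{2\pi iD_ey}]=\cos^2(\pi y)\qquad\text{and}\qquad\Ex[\sigma_ee^{2\pi iD_ey}]=\sin^2(\pi y),$$
Fourier inversion gives
\begin{align*}
q^n\Ex[\sigma\mathbf 1_{D\ba=\bz}]&=\sum_{\bl}\frac1N\sum_e\sin^2(\pi y_e)\prod_{e'\neq e}\cos^2(\pi y_{e'})\\
&\geq\sum_{\bl}\frac{4E(\ba,\bl)}N\,w_{1/2}(\ba,\bl)\geq4\beta W.
\end{align*}
On the other hand, $\sigma\leq1$ always, and $\sigma\leq\tau$ unless $D=0$ or $\mathcal B_\tau$ occurs. By \eqref{eq:typical},
$$q^n\Ex[\sigma\mathbf 1_{D\ba=\bz}]\leq\lambda+\tau Z+o(1+\lambda).$$
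Combining these bounds with \eqref{eq:split} and $\tau=o(1)$, we get $W\leq\lambda/(3\beta)+o(1)$. This proves \eqref{eq:main}.

Finally, if $q^n=o(2^N)$, then \eqref{eq:main} says that $\sum_{\bv}(\Pr[M_n\ba=\bv]-q^{-n})^2=o(q^{-n})$. By Chebyshev's inequality, \eqref{eq:uniform} holds for almost all $\bv$. By the Cauchy--Schwarz inequality, the total variation distance from uniform is $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kernel}]
We first treat (ii). By \eqref{eq:fourier}, it is enough to show that
\begin{equation}\label{eq:total}
q^{-n}\sum_{\ba\neq\bz,\ \bl\neq\bz}w_\mu(\ba,\bl)=e^{-\Omega(n)}.
\end{equation}
Lemma \ref{lemma:low} handles the terms with $E(\ba,\bl)\leq\beta n^2$. For the others, choose $\nu<\mu$, depending only on $\mu$ and $\varepsilon$, such that $q\leq(1-\nu)^{-n/2}$. By \eqref{eq:lazy} and \eqref{eq:fourier}, they contribute at most
$$e^{-8(\mu-\nu)\beta n^2}q^{-n}\sum_{\ba,\bl}w_\nu(\ba,\bl)=e^{-8(\mu-\nu)\beta n^2}\,\Ex[K(D_{n,\nu})].$$
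Observation \ref{obs:linear}(b) and Proposition \ref{prop:rank}(a) give
$$\Ex[K(D_{n,\nu})]\leq e^{o(n^2)}\sum_{m=0}^n\left(q(1-\nu)^{n/2}\right)^{n-m}=e^{o(n^2)},$$
and \eqref{eq:total} follows.

For (i), formula \eqref{eq:fourier} holds for $M_n$ with $\prod_{i\leq j}\cos(2\pi y_{ij})$ in place of $w_\mu(\ba,\bl)$. Since
$$|\cos(2\pi y)|\leq\frac{1+\cos^2(2\pi y)}2=f_{1/4}(2y),$$
this product is at most $w_{1/4}(\ba,2\bl)$ in absolute value. As $q$ is odd, we may apply \eqref{eq:total} with $\mu=1/4$.

In both cases, $\Ex[K(X)]=1+\sum_{\ba\neq\bz}\Pr[X\ba=\bz]=2+O(e^{-cn})$.
\end{proof}

\end{document}
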